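# Optimal Best Arm Identification with Correlated Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best arm identification when several arms can be evaluated on the same random outcome. Let $V_{ij}$ bound the sub-Gaussian variance of the difference between the rewards of arms $i$ and $j$. Regard the $n$ arms as vertices of an electrical network in which a unit of conductance between $i$ and $j$ costs $V_{ij}$, and let $\rho$ be the least cost of making all effective resistances at most one. We prove that, for every $V$, the minimax number of samples needed to find an $\epsilon$-optimal arm with probability $1-\delta$ is
$$\Theta\left(n+\rho\,\epsilon^{-2}\ln\delta^{-1}\right),$$
with universal constants. The upper bound removes the $\ln n$ factor of optimal-design methods, using a new dimension-free maximal inequality for truncated Green functions. The lower bound holds even when arbitrarily many arms may be sampled jointly. For exact identification, we give a lower bound for all means and all $V$, and match it up to logarithms of the smallest gap. This answers, in terms of the pairwise variances, a question of Saad, Blanchard and Verzelen (2023).

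## 1 Introduction

Alternatives are often compared on shared randomness. Models are validated on the same examples, simulations are run with common random numbers, and treatments are tested on matched subjects. Noise common to two alternatives cancels in their difference, so the cost of selecting the best one should depend on the correlations.

We use the protocol of Saad et al. [2023]. There are $n\ge2$ arms, whose reward vector $X$ has an unknown joint distribution with mean $\mu$. In each round the learner picks a nonempty set $Q\subseteq[n]$, observes $(X_i)_{i\in Q}$ from a fresh copy of $X$, and is charged $|Q|$ samples.

Let $\Delta_i=\max_j\mu_j-\mu_i$. Arm $i$ is *$\epsilon$-optimal* if $\Delta_i\le\epsilon$. An algorithm is *$(\epsilon,\delta)$-PAC* if it returns such an arm with probability at least $1-\delta$. It is *$\delta$-correct* if it returns a suboptimal arm with probability at most $\delta$, and returns the best arm with probability at least $1-\delta$ whenever that arm is unique. Throughout, $\delta\le0.1$.

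Let $V$ be a symmetric matrix with off-diagonal entries in $(0,\infty]$, whose finite entries form a connected graph. A variable $\xi$ is *$v$-sub-Gaussian* if $\mathbb Ee^{s\xi}\le e^{s^2v/2}$ for all real $s$. The class $\mathcal P(V)$ consists of the distributions for which every centered difference $X_i-X_j-(\mu_i-\mu_j)$ is $V_{ij}$-sub-Gaussian. For Gaussian rewards this says $\mathrm{Var}(X_i-X_j)\le V_{ij}$. We determine how the sample complexity depends on $V$.

### 1.1 Related Works

For independent arms with a common variance bound, median elimination [Even-Dar et al., 2002] uses $O(n\epsilon^{-2}\ln\delta^{-1})$ samples, which is optimal [Mannor and Tsitsiklis, 2004]. It saves the $\ln n$ factor that a union bound would cost. For unequal variances $\sigma_i^2$, grouped elimination replaces $n$ by $\sum_i\sigma_i^2$ in the leading term. Lu et al. [2021] proved this for bounded rewards with unknown variances, up to a doubly logarithmic term. Zhou and Tian [2022] treated known variances and top-$m$ selection.

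Selection with common random numbers is a classical topic in simulation [Nelson and Matejcik, 1995, Kim and Nelson, 2001]. The closest work to ours is Saad et al. [2023]. For Gaussian rewards with unknown covariance and best arm $1$, their sample complexity is
$$\sum_{i\ge2}\ \min_{j:\,\mu_j>\mu_i}\max\left\{\frac{V_{ij}}{(\mu_j-\mu_i)^2},\,1\right\}\tag{1}$$
times logarithmic factors, including $\ln(n/\delta)$. Their lower bounds are sharp up to logarithms in a special case. They leave open a sharp lower bound for arbitrary covariance matrices.

Paired differences are linear measurements of $\mu$, so optimal designs for linear bandits apply [Soare et al., 2014, Fiez et al., 2019]. These methods pay a design value times $\ln(n/\delta)$. Gaussian-width designs [Katz-Samuels et al., 2020] can reduce the $\ln n$, but the width still contains this factor for independent arms of equal variance. In general linear models, the design value times $\ln\delta^{-1}$ is not attainable, even adaptively [Maiti et al., 2026]. We show that for paired differences it always is.

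### 1.2 Our Results

A *design* $w$ assigns a conductance $w_e\ge0$ to each pair $e$ with $V_e<\infty$. Its cost is $c(w)=\sum_ew_eV_e$. Let $R_w(i,j)$ denote effective resistance, and for $A\subseteq[n]$ define
$$\rho(A)=\min\{c(w):R_w(i,j)\le1\text{ for all }i,j\in A\},\qquad\rho=\rho([n]).$$
A design for $A$ may use arms outside $A$.

**Theorem 1.1 (Restatement of Theorem 5.1).** *Given $V$, there is an algorithm that is $(\epsilon,\delta)$-PAC on $\mathcal P(V)$, queries only pairs, and always uses $O(n+\rho\,\epsilon^{-2}\ln\delta^{-1})$ samples.*

For independent arms, $\rho=\Theta(\sum_i\sigma_i^2)$; see Appendix D. If $V$ equals $1$ on the edges of a graph and $\infty$ elsewhere, then $2\rho$ is the smallest worst-case *commute time* of a weighted random walk on that graph [Chandra et al., 1996]. The squared Gaussian width of the best fixed design has instead the order of the smallest *cover time* [Ding et al., 2012].

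For exact identification, label the arms so that $0=\Delta_1<\Delta_2\le\dots\le\Delta_n$. The learner does not know this order. Define
$$H=\min\{c(w):R_w(i,1)\le\Delta_i^2\text{ for all }i\ge2\}.$$

**Theorem 1.2 (Restatement of Theorem 6.1 and Lemma 6.3).** *Given $V$, there is a $\delta$-correct algorithm on $\mathcal P(V)$ with the following guarantee. If $\Delta_n\le1$, then with probability at least $1-\delta$ it uses*
$$O\left(nm+\Psi\,(\ln\delta^{-1}+\ln m)\right)$$
*samples, where $m=O(\ln(2/\Delta_2))$ and*
$$\Psi\le\min\Big\{72\,mH,\ \ 144\sum_{i\ge2}\min_{j:\,\mu_j>\mu_i}\frac{V_{ij}}{\Delta_i(\mu_j-\mu_i)}\Big\}.$$

For Gaussian rewards, $V$ need not be known.

**Theorem 1.3.** *Let the rewards be Gaussian with unknown covariance and $V_{ij}=\mathrm{Var}(X_i-X_j)>0$. With $O(n\ln(n/\delta))$ additional samples, the conclusions of Theorems 1.1 and 1.2 hold with probability at least $1-\delta$.*

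The proof is in Appendix C. Since $\mu_j-\mu_i\le\Delta_i$, the quantity $\Psi$ is always at most a constant times (1). It can be smaller by a factor of order $n$.

**Example 1.** Let $\zeta_0,\dots,\zeta_n$ be independent standard Gaussians. Let $X_1=n^{-1/2}+\zeta_1$, and let $X_i=\zeta_0+n^{-1/2}\zeta_i$ for $i\ge2$. Our algorithm identifies the best arm with $O(n\ln(n/\delta))$ samples without knowing the covariance, whereas (1) is $\Omega(n^2)$. Appendix D gives the calculation.

**Theorem 1.4 (Consequence of Theorem E.1).** *Fix any $V$.*

*(a) Every $(\epsilon,\delta)$-PAC algorithm on $\mathcal P(V)$ uses $\Omega(n+\rho\,\epsilon^{-2}\ln\delta^{-1})$ expected samples on some Gaussian instance in $\mathcal P(V)$.*

*(b) For every $\mu$ with a unique best arm, there is a Gaussian instance in $\mathcal P(V)$ with mean $\mu$ on which every $\delta$-correct algorithm uses $\Omega(n+H\ln\delta^{-1})$ expected samples.*

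*Both bounds allow arbitrary joint queries and knowledge of the covariance. If $V$ is the matrix of pairwise variances of some covariance matrix, the hard instance can be chosen with $V_{ij}/2\le\mathrm{Var}(X_i-X_j)\le V_{ij}$ for all pairs.*

### 1.3 Organization and Proof Outline

Section 2 estimates means by electrical flows. Section 3 gives the non-adaptive algorithm, which loses a factor of $\ln n$.

To remove that factor, we resample only around arms that currently look good. The neighborhoods of an arm are the superlevel sets of its Green function. The difficulty is that one edge can belong to the neighborhoods of very many arms. Section 4 shows that the noise outside *all* neighborhoods containing a given vertex has, up to constants, the same tail bound as the noise of a single estimate.

Section 5 uses this inequality to charge each inaccurate estimate to a rare set of edges. Section 6 turns the same procedure into an elimination algorithm. Appendix E constructs the hard covariance matrix from the dual of the design problem.

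## 2 Mean Estimation on a Network

The lemmas of this section are proved in Appendix B. Orient each pair $e=(i,j)$ arbitrarily and write
$$\nabla_ef=f(i)-f(j),\qquad\mathcal E_w(f,h)=\sum_ew_e\nabla_ef\,\nabla_eh,\qquad\mathcal E_w(f)=\mathcal E_w(f,f).$$
Effective resistance satisfies the triangle inequality. It is also the smallest constant for which $(f(i)-f(j))^2\le R_w(i,j)\,\mathcal E_w(f)$ holds for all $f$ [Lyons and Peres, 2016]. We drop the subscript $w$ when it is clear.

### 2.1 Designs

**Lemma 2.1.** *For $|A|\ge2$ and $R>0$, there is a design with connected support containing $A$, with $O(n)$ edges, with $R_w(i,j)\le R$ on $A$, and with cost at most $2\rho(A)/R$.*

The next lemma is a form of convex duality for resistance minimization; compare Ghosh et al. [2008].

**Lemma 2.2.** *Let $o\in[n]$, let $T\subseteq[n]\setminus\{o\}$ be nonempty, and let $d_t>0$ for $t\in T$. Put $\Phi=\min\{c(w):R_w(t,o)\le d_t^2\text{ for all }t\in T\}$.*

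*(a) We have $\Phi>0$. There are a distribution $\pi$ on $T$ and vectors $\phi_t\in\mathbb R^n$, for $t$ in its support, such that $\phi_t(o)=0$, $\phi_t(t)=d_t$, and*
$$\sum_t\pi_t(\nabla_e\phi_t)^2\le2V_e/\Phi\quad\text{for every pair }e.$$

*(b) If all $d_t=1$, then every set $S\ni o$ satisfies $\rho(S)\ge\pi(S)\,\rho(T\cup\{o\})/4$.*

### 2.2 Green Functions

Fix a connected network $(U,E,w)$ and a root $o\in U$. Let $L$ be its Laplacian with the row and column of $o$ deleted, and let $G=L^{-1}$. We extend all vectors and matrices by zero at $o$, and write $G_t=G(t,\cdot)$ and $a\wedge b=\min\{a,b\}$.

**Lemma 2.3.**

*(a) $\mathcal E(G_t,f)=f(t)-f(o)$ for every $f:U\to\mathbb R$, and $G_t(t)=R_w(t,o)$.*

*(b) $G$ has nonnegative entries. For a nonzero vector $\pi\ge0$, the function $G\pi$ attains its maximum on the support of $\pi$. In particular, $G_t\le G_t(t)$.*

*(c) $\mathcal E(G_t\wedge g-G_t\wedge g')\le g-g'$ for $0\le g'\le g$.*

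*(d) For $g\ge0$, the vector $L(G_t\wedge g)$ is nonnegative and has total mass at most one.*

Query each edge $e=(i,j)$ exactly $b_e=\lceil w_eV_e\rceil$ times, and let $Y_e$ be the average of the observed differences $X_i-X_j$. The errors $\xi_e=Y_e-\nabla_e\mu$ are independent and $(1/w_e)$-sub-Gaussian. For $f:U\to\mathbb R$, put
$$Y(f)=\sum_ew_e\nabla_ef\,Y_e=\mathcal E(f,\mu)+Z(f),\qquad Z(f)=\sum_ew_e\nabla_ef\,\xi_e.\tag{2}$$
The noise $Z(f)$ is linear in $f$ and $\mathcal E(f)$-sub-Gaussian. By Lemma 2.3(a), $Y(G_t)$ estimates $\mu_t-\mu_o$ with an $R_w(t,o)$-sub-Gaussian error.

## 3 Warm-Up: A Non-Adaptive Algorithm

The usual optimal-design argument gives the following bound.

**Proposition 3.1.** *There is a non-adaptive $(\epsilon,\delta)$-PAC algorithm using $O(n+\rho\,\epsilon^{-2}\ln(n/\delta))$ samples.*

**Proof.** Apply Lemma 2.1 with $A=[n]$ and $R=\epsilon^2/(8\ln(2n/\delta))$. Return an arm maximizing $Y(G_t)$. Each estimate has error greater than $\epsilon/2$ with probability at most $\delta/n$, so a union bound proves correctness. The cost is $2\sum_eb_e=O(n+\rho/R)$. ∎

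Halving the set of arms does not remove the $\ln n$, because it need not reduce the design cost. On a path, for instance, the two endpoints alone require the entire design.

## 4 A Maximal Inequality for Truncated Green Functions

Fix a rooted network and a nonempty set $A\subseteq U$. For each vertex $x\in U$, define
$$\mathcal F_x=\{G_t\wedge g:\ t\in A,\ 0\le g\le G_t(x)\}.$$
The variable $Z(G_t\wedge g)$ is the part of the error of $Y(G_t)$ that arises outside the neighborhood $\{G_t\ge g\}$. It is a network analogue of a circle average of the Gaussian free field. The family $\mathcal F_x$ corresponds to all neighborhoods that contain $x$.

**Theorem 4.1.** *There is a universal constant $C_0$ with the following property. Suppose that $G_t(t)\le R$ for all $t\in A$, and that the $\xi_e$ in (2) are independent and $(1/w_e)$-sub-Gaussian. Then for all $x\in U$ and $u\ge1$,*
$$\Pr\Big[\sup_{f\in\mathcal F_x}|Z(f)|>C_0\sqrt{Ru}\Big]\le e^{-u}.$$

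The theorem follows from a covering bound that does not depend on the network. Distances are measured in the norm $\mathcal E(\cdot)^{1/2}$.

**Lemma 4.2.** *Suppose that $G_t(t)\le1$ for all $t\in A$. For $0<r\le1$, the family $\mathcal F_x$ is covered by at most $(30/r)^{11}$ balls of radius $2\sqrt r$.*

In Sections 4.1 and 4.2, fix $g\ge0$ and a set $T\subseteq U\setminus\{o\}$ of $N\ge1$ vertices such that
$$G_t(t)\le1\quad\text{and}\quad G_t(x)\ge g\qquad\text{for all }t\in T.$$

### 4.1 A Decomposition of the Green Function

The common vertex $x$ is used only in the following lemma.

**Lemma 4.3.** *Every probability vector $\pi$ on $T$ satisfies $\pi^\top G\pi\ge g$.*

**Proof.** Let $\pi$ minimize this quadratic form over probability vectors on $T$. By first-order optimality, $G\pi$ is constant on the support of $\pi$, and that constant equals $\pi^\top G\pi$. By Lemma 2.3(b), it is at least $(G\pi)(x)\ge g$. ∎

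Let $D$ be the diagonal matrix with entries $1/N$ on $T$ and zero elsewhere. For $\lambda>0$, define
$$J^\lambda=(L+\lambda D)^{-1},\qquad K^\lambda=G-J^\lambda,\qquad P^\lambda=\lambda J^\lambda D.$$
Thus $J^\lambda$ is the Green function of a walk with additional killing on $T$, and $P^\lambda$ records where that walk is killed.

**Lemma 4.4.**

*(a) $J^\lambda$ and $K^\lambda$ are symmetric with nonnegative entries. Moreover, $K^\lambda$ is positive semidefinite and $K^\lambda=P^\lambda G$.*

*(b) The rows of $P^\lambda$ are supported on $T$ and sum to at most one. Equivalently, $\frac1N\sum_{s\in T}J^\lambda(y,s)\le1/\lambda$ for every $y$.*

*(c) The entries of $P^\lambda$ lie in $[0,\lambda/N]$, and $P^\lambda$ is symmetric on $T\times T$.*

**Proof.** The matrix $L+\lambda D$ is positive definite with nonpositive off-diagonal entries, so its inverse has nonnegative entries. The resolvent identity gives $G-J^\lambda=\lambda J^\lambda DG$, which also has nonnegative entries. Since $L+\lambda D\succeq L$, we have $K^\lambda\succeq0$. This proves (a).

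For (b), note that $L\mathbf1\ge0$. Multiplying $(L+\lambda D)\mathbf1\ge\lambda D\mathbf1$ by $J^\lambda$ gives $\mathbf1\ge P^\lambda\mathbf1$.

For (c), if $s\in T$ then $P^\lambda(y,s)=\lambda J^\lambda(y,s)/N$, and $J^\lambda(y,s)\le G(y,s)\le G(s,s)\le1$. ∎

### 4.2 Upper Bounds for a Random Pair of Vertices

Draw $t$ uniformly from $T$. Then draw $s$ from $P^\lambda(t,\cdot)$, placing the missing mass at $o$. Write $\mathbb E_\lambda$ for expectation over this pair. By Lemma 4.4(b,c), every function $\psi\ge0$ with $\psi(o)=0$ satisfies
$$\mathbb E_\lambda\psi(s)\le\mathbb E\psi(t).\tag{3}$$

**Lemma 4.5.** *For all $\lambda,\lambda'>0$,*

*(a) $\mathbb E\,(g-K^\lambda(t,t))_+\le1/\lambda$;*

*(b) $\mathbb E_{\lambda'}\|K^\lambda_t-K^\lambda_s\|_\infty\le\lambda\sqrt{2/\lambda'}$.*

**Proof.** For (a), let $T'=\{t\in T:K^\lambda(t,t)<g\}$. We may assume that $T'$ is nonempty. Let $\pi$ be uniform on $T'$. Positive semidefiniteness gives $K^\lambda(t,s)\le\frac12(K^\lambda(t,t)+K^\lambda(s,s))$. Hence Lemmas 4.3 and 4.4(b) imply
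$$g\le\pi^\top K^\lambda\pi+\pi^\top J^\lambda\pi\le\frac1{|T'|}\sum_{t\in T'}K^\lambda(t,t)+\frac N{\lambda|T'|}.$$
Rearranging and multiplying by $|T'|/N$ proves (a).

For (b), the identity $K^\lambda=P^\lambda G$, the symmetry of $K^\lambda$ and Lemma 4.4(c) give
$$\|K^\lambda_t-K^\lambda_s\|_\infty\le\frac\lambda N\sum_{v\in T}|G_v(t)-G_v(s)|.\tag{4}$$
Fix $v\in T$. Conditionally on $t$, the mean of $G_v(s)$ under $\mathbb E_{\lambda'}$ is $K^{\lambda'}(t,v)=G_v(t)-J^{\lambda'}(t,v)$. Expanding the square and applying (3) to $G_v^2$ yields
$$\mathbb E_{\lambda'}(G_v(t)-G_v(s))^2\le2\,\mathbb E\big[G_v(t)J^{\lambda'}(t,v)\big]\le2/\lambda'.$$
The last step uses $G_v\le1$ and Lemma 4.4(b). Now apply Cauchy–Schwarz to each term of (4). ∎

**Lemma 4.6.** *Put $f_t=G_t\wedge g$, so that $f_o=0$. If $\mathcal E(f_t-f_s)>r$ for all distinct $t,s\in T\cup\{o\}$, then $N\le16(12/r)^{10}$.*

**Proof.** Set $\lambda_0=12/r$, $\lambda_1=2\lambda_0^4$ and $\lambda_2=8\lambda_0^{10}$. Then
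$$\lambda_0\sqrt{2/\lambda_1}=\lambda_1\sqrt{2/\lambda_2}=1/\lambda_0.$$
Let $\nu_t=Lf_t$ and $\beta_t=\langle\nu_t,J^{\lambda_1}_t\rangle$. We have $\beta_t\ge0$ and $\beta_o=0$.

Since $G_s\ge K^{\lambda_1}_s$, we have pointwise
$$f_t-f_s\le(G_t-G_s)_+\le J^{\lambda_1}_t+\|K^{\lambda_1}_t-K^{\lambda_1}_s\|_\infty.$$
By Lemma 2.3(d), each $\nu_t$ is nonnegative with mass at most one. Therefore
$$\mathcal E(f_t-f_s)=\langle\nu_t,f_t-f_s\rangle+\langle\nu_s,f_s-f_t\rangle\le\beta_t+\beta_s+2\|K^{\lambda_1}_t-K^{\lambda_1}_s\|_\infty.\tag{5}$$

We next bound the average of $\beta_t$. Since $J^{\lambda_1}_t=G_t-\sum_sP^{\lambda_1}(t,s)G_s$, Lemma 2.3(a) gives
$$\beta_t=\mathcal E(f_t,J^{\lambda_1}_t)=f_t(t)-\sum_sP^{\lambda_1}(t,s)f_t(s)\le\mathbb E_{\lambda_1}\big[(g-G(t,s))_+\mid t\big].$$
Also,
$$G(t,s)\ge K^{\lambda_0}(t,s)\ge K^{\lambda_0}(t,t)-\|K^{\lambda_0}_t-K^{\lambda_0}_s\|_\infty.$$
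The two parts of Lemma 4.5 now give $\mathbb E\beta_t\le2/\lambda_0$.

Take $\mathbb E_{\lambda_2}$ in (5). By (3) and Lemma 4.5(b),
$$\mathbb E_{\lambda_2}\,\mathcal E(f_t-f_s)\le6/\lambda_0=r/2.$$
On the other hand, $s=t$ with probability at most $\lambda_2/N$, by Lemma 4.4(c). The separation assumption therefore makes the left side at least $r(1-\lambda_2/N)$. Hence $N\le2\lambda_2$. ∎

### 4.3 Proof of the Maximal Inequality

**Proof of Lemma 4.2.** For each $g\in\{0,r,2r,\dots\}\cap[0,1]$, choose a maximal set $T\subseteq\{t\in A\setminus\{o\}:G_t(x)\ge g\}$ satisfying the separation condition of Lemma 4.6. By maximality, every $G_t\wedge g$ with $t\in A$ and $G_t(x)\ge g$ is within $\sqrt r$ of one of the $|T|+1\le17(12/r)^{10}$ chosen functions.

By Lemma 2.3(c), rounding the level of a member of $\mathcal F_x$ down to this grid moves it by at most $\sqrt r$. There are at most $2/r$ grid levels, which gives the claim. ∎

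**Proof of Theorem 4.1.** Multiplying all conductances by $R$ divides $G$ by $R$. Lemma 4.2 therefore covers $\mathcal F_x$, in the original network, by $(30/r)^{11}$ balls of radius $2\sqrt{rR}$. The family contains $0$ and has diameter at most $2\sqrt R$, by Lemma 2.3(c). Its entropy integral is thus $O(\sqrt R)$, and Proposition A.1 gives the result. ∎

## 5 Finding an $\epsilon$-Optimal Arm

**Theorem 5.1.** *For $|A|\ge2$, the algorithm EpsBest$(A,\epsilon,\delta)$ always uses $O(n+\rho(A)\epsilon^{-2}\ln\delta^{-1})$ samples. With probability at least $1-\delta$, it returns an arm $t\in A$ with $\mu_t\ge\max_{i\in A}\mu_i-\epsilon$.*

### 5.1 Layered Estimates

We measure edges at increasing precision. To *measure $e$ at level $k$* is to query it $8^kb_e$ new times and record the average difference. Let $Y_k$ and $Z_k$ be the functionals (2) formed from level-$k$ measurements. Let $E_k$ be the set of edges measured so far at level $k$. We will always have $E_1=E$, and $E_k\ne E$ for $k\ge2$.

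The *height* of an edge $e=(i,j)$ for arm $t$ is $h_t(e)=\max\{G_t(i),G_t(j)\}$. For $k\ge2$, let $e_k(t)$ be a highest edge in $E\setminus E_k$, with ties broken in a fixed way. Define
$$\ell_1(t)=0,\qquad\ell_k(t)=\max_{2\le j\le k}h_t(e_j(t)),$$
$$\hat\mu(t)=\sum_{k\ge1}Y_k\big(G_t\wedge\ell_{k+1}(t)-G_t\wedge\ell_k(t)\big).\tag{6}$$

This estimate uses only available measurements. Indeed, an edge outside $E_k$ has height at most $\ell_k(t)$, so the $k$-th function in (6) vanishes at both of its endpoints.

For large $k$ we have $E_k=\emptyset$, and hence $\ell_k(t)=G_t(t)$. The sum (6) is therefore finite, and its functions add up to $G_t$. Consequently,
$$\hat\mu(t)-(\mu_t-\mu_o)=\sum_{k\ge1}Z_k\big(G_t\wedge\ell_{k+1}(t)-G_t\wedge\ell_k(t)\big).\tag{7}$$

The next procedure takes a *selection rule*, which may be randomized and may depend on everything observed.

> **Algorithm 1: Refine$(A,o,\epsilon,\delta)$**, where $o\in A$ and $|A|\ge2$
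>
> 1. Set $\Lambda=\ln(64/\delta)$ and $R=\epsilon^2/(4C_0^2\Lambda)$. Take the network of Lemma 2.1, rooted at $o$.
> 2. Set $b_e=\lceil w_eV_e\rceil$ and $B=\sum_eb_e$. Measure every edge at level $1$.
> 3. For steps $\tau=1,\dots,B$:
>    - Compute $\hat\mu_\tau(t)$ by (6) for all $t\in A$.
>    - Let the selection rule choose $t_\tau\in A$.
>    - For every $k\ge2$, give one level-$k$ token to $e_k(t_\tau)$. If this edge $e$ now holds $16^kb_e$ level-$k$ tokens, measure it at level $k$.

Levels with $16^k>B$ are never measured, so their tokens need not be stored.

> **Algorithm 2: EpsBest$(A,\epsilon,\delta)$**
>
> 1. For an arbitrary $o\in A$, run Refine$(A,o,\epsilon/2,\delta)$ with the rule $t_\tau\in\arg\max_{t\in A}\hat\mu_\tau(t)$.
> 2. Output $t_\tau$ for a uniformly random $\tau\in[B]$.

Resampling the current leader is known to be efficient for independent arms [Li et al., 2025]. Paying for all levels at once is a device familiar from online primal-dual algorithms [Buchbinder and Naor, 2009].

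### 5.2 Procedure Refine: Few Selected Estimates Are Inaccurate

Call arm $t$ *accurate at step $\tau$* if $|\hat\mu_\tau(t)-(\mu_t-\mu_o)|\le\epsilon$, where $\epsilon$ is the input to Refine.

**Theorem 5.2.** *For every selection rule, Refine$(A,o,\epsilon,\delta)$ has the following properties.*

*(a) It uses at most $17B=O(n+\rho(A)\epsilon^{-2}\ln\delta^{-1})$ samples.*

*(b) Each fixed $t\in A$ is accurate at all steps with probability at least $1-\delta/3$.*

*(c) The expected number of steps $\tau$ at which $t_\tau$ is inaccurate is at most $\delta B/3$.*

**Proof.** Exactly $B$ tokens are issued at each level $k\ge2$. Hence $\sum_{e\in E_k}b_e\le16^{-k}B$, and in particular $E_k\ne E$. Each query costs two samples, so the total is at most
$$16B+2B\sum_{k\ge2}8^k16^{-k}=17B.$$
Lemma 2.1 gives $B=O(n+\rho(A)/R)$, proving (a).

For the other claims, draw in advance independent measurements of all edges at all levels, and reveal them when requested. Every $Z_k$ is then defined on all functions, regardless of the selections.

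Call a vertex $x$ *$k$-noisy* if $\sup_{f\in\mathcal F_x}|Z_k(f)|>\epsilon2^{-k-1}$. Applying Theorem 4.1 to $8^{k/2}Z_k$ with $u=2^k\Lambda$ gives
$$\Pr[x\text{ is }k\text{-noisy}]\le e^{-2^k\Lambda}.\tag{8}$$
If $G_t(x)\ge\ell_{k+1}(t)$, both truncations in the $k$-th term of (7) belong to $\mathcal F_x$. If in addition $x$ is not $k$-noisy, that term has absolute value at most $\epsilon2^{-k}$. We obtain the following criterion.

> (∗) Arm $t$ is accurate if, for every $k\ge1$, some vertex $x$ with $G_t(x)\ge\ell_{k+1}(t)$ is not $k$-noisy.

For (b), take $x=t$, which satisfies the height condition at every step. By (8), the failure probability is at most $\sum_{k\ge1}e^{-2^k\Lambda}\le\delta/3$.

For (c), and for $j\ge2$, call an edge *$j$-bad* if one of its endpoints is $k$-noisy for some $k\ge j-1$. Since $2^{j-1}\ge j$,
$$\Pr[e\text{ is }j\text{-bad}]\le2\sum_{k\ge j-1}e^{-2^k\Lambda}\le4e^{-j\Lambda}.$$
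For each $k\ge1$, the level $\ell_{k+1}(t)$ equals $G_t(x)$ for an endpoint $x$ of some $e_j(t)$ with $2\le j\le k+1$. By (∗), if $t_\tau$ is inaccurate, then $e_j(t_\tau)$ is $j$-bad for some $j$.

Every inaccurate step thus gives a level-$j$ token to a $j$-bad edge. An edge receives at most $16^jb_e$ tokens of level $j$, because it then joins $E_j$. The expected number of inaccurate steps is therefore at most
$$\sum_{j\ge2}\sum_e16^jb_e\cdot4e^{-j\Lambda}=4B\sum_{j\ge2}(\delta/4)^j\le\delta B/3.\qquad∎$$

### 5.3 Analysis of EpsBest

**Proof of Theorem 5.1.** The sample bound is Theorem 5.2(a). Let $t^*$ be a best arm in $A$, and let $\tau$ be the random output step. By Theorem 5.2(b,c), with probability at least $1-2\delta/3$, both $t^*$ and $t_\tau$ have error at most $\epsilon/2$ at that step. Since $\hat\mu_\tau(t_\tau)\ge\hat\mu_\tau(t^*)$, this implies $\mu_{t_\tau}\ge\mu_{t^*}-\epsilon$. ∎

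## 6 The Gap-Dependent Algorithm

Let $S_0=[n]$, and let $S_r=\{i:\Delta_i\le3\cdot2^{-r}\}$ for $r\ge1$. When the best arm is unique, let $m$ be the first index with $S_m=\{1\}$, and put
$$\Psi=\sum_{r=1}^m4^r\rho(S_{r-1}).$$

**Theorem 6.1.** *The algorithm BestArm$(\delta)$ is $\delta$-correct on $\mathcal P(V)$. If the best arm is unique, then with probability at least $1-\delta$ it returns that arm after $O(nm+\Psi(\ln\delta^{-1}+\ln m))$ samples.*

> **Algorithm 3: BestArm$(\delta)$**
>
> Set $A_1=[n]$. For $r=1,2,\dots$, while $|A_r|\ge2$:
>
> 1. Set $\epsilon_r=2^{-r}$ and $\delta_r=\delta/(4r^2)$. Let $o$ be the output of EpsBest$(A_r,\epsilon_r,\delta_r)$.
> 2. Run Refine$(A_r,o,\epsilon_r,\delta_r)$ with the following rule. Put $C_\tau=\{t\in A_r:\hat\mu_\tau(t)\ge-\epsilon_r\}$, a set that contains $o$. Draw $t_\tau$ from the distribution $\pi_\tau$ given by Lemma 2.2(b) for $T=C_\tau\setminus\{o\}$. If $T$ is empty, let $\pi_\tau$ be the point mass at $o$.
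> 3. Set $A_{r+1}=C_\tau$ for a uniformly random $\tau\in[B]$.
>
> Output the remaining arm.

The rounds follow the exponential-gap scheme of Karnin et al. [2013]. As in Lu et al. [2021], progress is measured by the variance cost of the surviving arms rather than by their number. Here that cost is $\rho(A_r)$. It is not a sum over arms, so we use the dual distribution $\pi_\tau$ to locate the arms responsible for it.

### 6.1 Correctness

**Lemma 6.2.** *Fix a best arm, labeled $1$, and condition on the history before round $r$. If $1\in A_r$, then with probability at least $1-2\delta_r$ we have $1\in A_{r+1}$ and $\rho(A_{r+1})\le8\rho(S_r)$.*

**Proof.** By Theorem 5.1, we have $\Delta_o\le\epsilon_r$ except with probability $\delta_r$. Condition on such a root, so that $o\in S_r$.

By Theorem 5.2(b), arm $1$ is accurate at all steps except with probability $\delta_r/3$. Since $\mu_1\ge\mu_o$, it then belongs to every $C_\tau$.

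Let $I_\tau$ be the set of arms inaccurate at step $\tau$. Given the past, $t_\tau$ has distribution $\pi_\tau$. For a uniformly random step, Theorem 5.2(c) therefore gives $\mathbb E\,\pi_\tau(I_\tau)\le\delta_r/3$. By Markov's inequality, $\pi_\tau(I_\tau)\le1/2$ except with probability $2\delta_r/3$.

An accurate arm $t\in C_\tau$ has $\mu_t-\mu_o\ge-2\epsilon_r$, so it belongs to $S_r$. Hence $\pi_\tau(S_r)\ge1/2$, and Lemma 2.2(b) gives $\rho(C_\tau)\le8\rho(S_r)$. This inequality is trivial when $C_\tau=\{o\}$. ∎

### 6.2 Sample Complexity

**Proof of Theorem 6.1.** Since $\sum_r2\delta_r\le\delta$, the conclusion of Lemma 6.2 holds in all executed rounds with probability at least $1-\delta$. On this event arm $1$ is never discarded, so no suboptimal arm is returned.

Suppose that arm $1$ is the unique best arm. If round $m$ is executed, then $\rho(A_{m+1})\le8\rho(\{1\})=0$. Every set of at least two arms has positive design cost, so $A_{m+1}=\{1\}$.

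We also have $\rho(A_r)\le8\rho(S_{r-1})$ in each round. By Theorems 5.1 and 5.2(a), round $r$ costs $O(n+4^r\rho(S_{r-1})\ln(r/\delta))$. Summing over $r\le m$ completes the proof. ∎

**Lemma 6.3.** *If $\Delta_n\le1$, then $m=O(\ln(2/\Delta_2))$, and $\Psi$ satisfies both bounds in Theorem 1.2.*

**Proof.** The bound on $m$ follows from its definition. Since $\Delta_n\le1$, we have $S_{r-1}=\{i:\Delta_i\le6\cdot2^{-r}\}$ for every $r\ge1$.

In a design attaining $H$, any two arms of $S_{r-1}$ are at resistance at most $72\cdot4^{-r}$. Rescaling that design gives $4^r\rho(S_{r-1})\le72H$. This proves the first bound.

For the second bound, choose for each $i\ge2$ an arm $j(i)$ with $\mu_{j(i)}>\mu_i$ that minimizes $v_i=V_{i,j(i)}/(\mu_{j(i)}-\mu_i)$. We may assume that all $v_i$ are finite. The pairs $(i,j(i))$ with $i\in S_{r-1}\setminus\{1\}$ form a tree on $S_{r-1}$. Give each such pair conductance $1/(\mu_{j(i)}-\mu_i)$. Then $R_w(i,1)=\Delta_i$, so
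$$\rho(S_{r-1})\le12\cdot2^{-r}\sum_{i\in S_{r-1}\setminus\{1\}}v_i.$$
Consequently,
$$\Psi\le12\sum_{i\ge2}v_i\sum_{r:\,2^r\le6/\Delta_i}2^r\le144\sum_{i\ge2}v_i/\Delta_i.\qquad∎$$

## 7 Conclusion and Future Works

For every matrix of pairwise variance bounds, we have determined the minimax PAC sample complexity up to universal constants.

Two limitations remain. First, for exact identification, our upper and lower bounds can differ by the number $m$ of gap scales and by a doubly logarithmic term. Second, our lower bounds choose a hard covariance matrix subject to the given pairwise variances. They are not claims about each individual covariance matrix. When the covariance has exactly low rank, for example, large joint queries can cancel noise in ways that pairwise variance bounds do not capture. It would be interesting to characterize this finer dependence without losing logarithmic factors.

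## A Cited Results

**Proposition A.1 (Dudley's inequality; Vershynin, 2018, Theorem 8.1.6).** *Let $(Z_f)_{f\in\mathcal F}$ be a separable process on a metric space $(\mathcal F,d)$ whose increments $Z_f-Z_h$ are $d(f,h)^2$-sub-Gaussian. Let $\mathcal N(s)$ be the covering number of $\mathcal F$ at radius $s$. There is a universal constant $C$ such that, for every $v\ge0$, with probability at least $1-2e^{-v^2}$,*
$$\sup_{f,h}|Z_f-Z_h|\le C\Big(\int_0^\infty\sqrt{\ln\mathcal N(s)}\,ds+v\operatorname{diam}\mathcal F\Big).$$

**Proposition A.2 (de Carli Silva et al., 2016; special case of Corollary 4 in the arXiv version).** *Consider a graph on $n$ vertices with nonnegative edge weights $w$ and nonnegative edge costs $V$. There are nonnegative weights $w'$, supported on $O(n)$ of its edges, such that $\mathcal E_{w'}(f)\ge\mathcal E_w(f)$ for all $f$ and $\sum_ew'_eV_e\le2\sum_ew_eV_e$.*

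**Proposition A.3 (Kaufmann et al., 2016, Lemma 1, with query sets as actions).** *Let $\mathcal D$ and $\mathcal D'$ have mutually absolutely continuous marginals on every set $Q$. Consider an algorithm with finite expected cost under $\mathcal D$, and let $N_Q$ count its queries to $Q$. If some output has probability at least $1-\delta$ under $\mathcal D$ and at most $\delta$ under $\mathcal D'$, then*
$$\sum_Q\mathbb E_{\mathcal D}[N_Q]\,\mathrm{KL}(\mathcal D_Q,\mathcal D'_Q)\ge\ln\frac1{2.4\delta}.$$

## B Missing Proofs in Section 2

### B.1 Proof of Lemma 2.1

Divide the conductances of a design attaining $\rho(A)$ by $R$, and apply Proposition A.2. Energies do not decrease, so resistances do not increase. Keep the connected component containing $A$. ∎

### B.2 Proof of Lemma 2.2

Sums over $e$ range over pairs with $V_e<\infty$. We have $R_w(t,o)\ge1/\sum_ew_e$, and all $V_e$ are positive. Thus $\Phi>0$.

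Put $\eta=\Phi/(2\sum_eV_e)$, and add the constraints $w_e\ge\eta$ to the program defining $\Phi$. On the positive orthant, $R_w(t,o)=(L^{-1})_{tt}$ is smooth and convex in $w$, with partial derivatives $-(\nabla_eG_t)^2$. The new program is strictly feasible and has a minimizer $w$.

The Karush–Kuhn–Tucker conditions give multipliers $\alpha_t,s_e\ge0$ with
$$V_e=\sum_t\alpha_t(\nabla_eG_t)^2+s_e.$$
Here $\alpha_t=0$ unless $G_t(t)=d_t^2$, and $s_e=0$ unless $w_e=\eta$. Multiply by $w_e$ and sum. Since $s_e\le V_e$ and $\mathcal E(G_t)=G_t(t)$,
$$\Phi\le c(w)=\sum_t\alpha_td_t^2+\eta\sum_es_e\le\sum_t\alpha_td_t^2+\Phi/2.$$
Thus $M=\sum_t\alpha_td_t^2\ge\Phi/2$. Taking $\pi_t=\alpha_td_t^2/M$ and $\phi_t=G_t/d_t$ proves (a).

For (b), let $w'$ attain $\rho(S)$. For each $t\in S$ with $\pi_t>0$, we have $\phi_t(t)-\phi_t(o)=1$ and $R_{w'}(t,o)\le1$. Hence $\mathcal E_{w'}(\phi_t)\ge1$, and
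$$\pi(S)\le\sum_t\pi_t\mathcal E_{w'}(\phi_t)\le2\rho(S)/\Phi.$$
The triangle inequality for resistance gives $\rho(T\cup\{o\})\le2\Phi$, which completes the proof. ∎

### B.3 Proof of Lemma 2.3

Part (a) follows because $LG_t$ is the unit mass at $t$. For (b), $G$ is nonnegative because $L$ is positive definite with nonpositive off-diagonal entries. The function $G\pi$ vanishes at $o$ and is harmonic at every other vertex outside the support of $\pi$, so the maximum principle applies.

For (c), the function $h=G_t\wedge g-G_t\wedge g'$ is a nondecreasing $1$-Lipschitz function of $G_t$. Hence $(\nabla_eh)^2\le\nabla_eh\,\nabla_eG_t$ on every edge, and
$$\mathcal E(h)\le\mathcal E(h,G_t)=h(t)\le g-g'.$$

For (d), put $f=G_t\wedge g$, so that $(Lf)(y)=\sum_zw_{yz}(f(y)-f(z))$ for $y\ne o$. If $G_t(y)\ge g$, every term is nonnegative. Otherwise the sum is at least $(LG_t)(y)\ge0$. Finally,
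$$\mathbf1^\top Lf=\sum_yw_{yo}f(y)\le\sum_yw_{yo}G_t(y)=\mathbf1^\top LG_t\le1.\qquad∎$$

## C Proof of Theorem 1.3

Query all arms $2k$ times, where $k=\lceil32\ln(2n^2/\delta)\rceil$. Let $W^{(l)}_{ij}$ be the difference $X_i-X_j$ in query $l$, and set
$$\hat V_{ij}=\frac1k\sum_{l=1}^k\big(W^{(2l)}_{ij}-W^{(2l-1)}_{ij}\big)^2.$$
This variable is distributed as $2V_{ij}\chi_k^2/k$. We use the standard bound $\Pr[|\chi_k^2/k-1|>1/2]\le2e^{-k/32}$. With probability at least $1-\delta/2$, all pairs then satisfy $V_{ij}\le\hat V_{ij}\le3V_{ij}$.

On this event the instance belongs to $\mathcal P(\hat V)$, and every design cost increases by a factor of at most three. Run the required algorithm on fresh samples, with $\hat V$ in place of $V$ and confidence parameter $\delta/2$. ∎

## D Calculations for Section 1.2

**Independent arms.** Here $V_{ij}=\sigma_i^2+\sigma_j^2$. A star with conductances $2$, centered at an arm of smallest variance, shows that $\rho\le4\sum_i\sigma_i^2$. Conversely, in a feasible design every vertex has total incident conductance at least one. Thus $\rho\ge\sum_i\sigma_i^2$.

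**Example 1.** For distinct $i,j\ge2$, we have $V_{1i}=2+1/n$ and $V_{ij}=2/n$. A star with conductances $2$, centered at arm $2$, gives $\rho\le10$. All positive gaps equal $n^{-1/2}$, so $m=O(\ln n)$ and $\Psi\le10\sum_{r\le m}4^r=O(n)$. Theorems 1.3 and 6.1 give $O(n\ln(n/\delta))$ samples. In (1), the only admissible choice is $j=1$, so each of the $n-1$ terms is at least $2n$.

## E The Lower Bound

**Theorem E.1.** *Fix $V$ and a vector $\mu$ whose unique best arm is $1$. There is a covariance matrix $\Sigma^*$, with pairwise variances at most $V_{ij}$, that has the following property. Let $a\in(0,1]$ and $\Sigma\succeq a\Sigma^*$. Suppose that an algorithm outputs arm $1$*

- *with probability at least $1-\delta$ under $\mathcal N(\mu,\Sigma)$, and*
- *with probability at most $\delta$ under $\mathcal N(\mu',\Sigma)$ whenever $\mu'_t\ge\mu'_1+\Delta_t$ for some $t\ge2$.*

*Then its expected number of samples under $\mathcal N(\mu,\Sigma)$ is at least*
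$$\max\Big\{(1-2\delta)(n-1),\ \frac{aH}4\ln\frac1{2.4\delta}\Big\}.$$

**Proof.** Assume that the expected number of samples is finite.

For the first bound, fix $t\ge2$ and raise $\mu_t$ by $2\Delta_t$. This does not change the probability that the algorithm outputs arm $1$ without ever querying $t$. That probability is therefore at most $\delta$. Hence, under $\mu$, each arm $t\ge2$ is queried with probability at least $1-2\delta$.

For the second bound, apply Lemma 2.2(a) with $o=1$, $T=\{2,\dots,n\}$ and $d_t=\Delta_t$, so that $\Phi=H$. Define
$$\Sigma^*=\frac H2\sum_t\pi_t\,\phi_t\phi_t^\top.$$
Its pairwise variances are at most $V_{ij}$ by that lemma.

For $t$ in the support of $\pi$, let $\mu^t=\mu+2\phi_t$. Then $\mu^t_t=\mu^t_1+\Delta_t$. For any query set $Q$, the restriction $\phi_{t,Q}$ lies in the range of the principal submatrix $\Sigma_Q$, because $\Sigma_Q\succeq a\Sigma^*_Q$. The divergence between the observations under $\mu$ and under $\mu^t$ is therefore
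$$\kappa_t(Q)=2\,\phi_{t,Q}^\top\Sigma_Q^+\phi_{t,Q},$$
where $+$ denotes the pseudoinverse. Averaging over $\pi$ gives
$$\sum_t\pi_t\kappa_t(Q)=\frac4H\operatorname{tr}(\Sigma_Q^+\Sigma_Q^*)\le\frac4{aH}\operatorname{tr}(\Sigma_Q^+\Sigma_Q)\le\frac{4|Q|}{aH}.$$
Apply Proposition A.3 to each $\mu^t$ and average over $\pi$. We obtain
$$\ln\frac1{2.4\delta}\le\frac4{aH}\sum_Q|Q|\,\mathbb E[N_Q].$$
The last sum is the expected number of samples. ∎

**Proof of Theorem 1.4.** Since $\delta\le0.1$, we have $\ln(1/(2.4\delta))\ge\frac12\ln\delta^{-1}$. Part (b) follows from Theorem E.1 with $\Sigma=\Sigma^*$.

For (a), take $\mu=(2\epsilon,0,\dots,0)$. An $(\epsilon,\delta)$-PAC algorithm satisfies both hypotheses of Theorem E.1. A design attaining $H$ has all resistances at most $8\epsilon^2$, so $H\ge\rho/(8\epsilon^2)$.

Finally, suppose that $V$ is the matrix of pairwise variances of a covariance matrix $\Sigma_0$. Take $\Sigma=(\Sigma_0+\Sigma^*)/2$ and $a=1/2$. The pairwise variances of $\Sigma$ lie between $V_{ij}/2$ and $V_{ij}$, as required. ∎
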